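# The Ising Spin-Glass with Slow Dynamic Couplings: Solution of the Slow Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the stationary dynamics of a mean-field spin-glass in which fast Ising spins drive slow Langevin couplings. We assume that the couplings are hotter than the spins ($0<n<1$), that a slow field of arbitrarily small fixed strength breaks the spin-flip symmetry, and that the quenched biases lie below an explicit threshold. The spin temperature is arbitrary, and replica symmetry may be broken. In the thermodynamic limit the time correlations of a spin are those of a self-consistent single-site process with memory. The two-time overlap has a finite relaxation time, which diverges at the threshold. When the Greek replicon is positive, the overlap initially decreases linearly. When replica symmetry is broken, it drops instantaneously to the smallest point of the support of the Parisi measure, and then falls below that value by an amount of order $\sqrt t$.

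---

Spin systems whose couplings follow the spin correlations on a slow time-scale were introduced in [1, 2], as models of simultaneous learning and retrieval. Their stationary state is a replica theory in which the replica number $n$ is a ratio of two temperatures. Jongen, Bollé and Coolen [3, 4] extended the theory to XY spins and corrected its Ising phase diagram. They described its two spin-glass phases in dynamical terms: in SG1 the spins freeze in directions which keep changing as the couplings move, and in SG2 these directions are pinned. This description was inferred from static order parameters. The motion itself was not calculated.

The statics for $n<1$ is now rigorous [5, 6, 7], and convergence to the stationary state has been studied at fixed system size [8]. Dynamical mean-field equations have been derived for networks in which neurons and synapses move at finite relative speed [9], and for slow couplings without feedback from the spins [10]. For the adiabatic dynamics the closest rigorous result that we know concerns $n=0$, where the problem reduces to chaos in disorder [11]. For $n>0$ the force on the couplings is a Gibbs average in a spin-glass. It is not Lipschitz uniformly in the system size, so the usual mean-field arguments do not apply. Here we solve this dynamics for Ising spins.

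---

Let $\sigma\in\{\pm1\}^N$. We give symmetric matrices the scalar product $\frac12\mathrm{tr}(XX')$, so that a standard Gaussian matrix is a GOE matrix. The quenched biases form such a matrix $B$. The slow variables are $\omega=(X,x)$, with $X$ a symmetric matrix and $x\in\mathbb R^N$. The spins are in equilibrium with the weight $e^{H_\omega}/Z(\omega)$, where
$$
H_\omega(\sigma)=\frac{\sigma\cdot(\sqrt b\,B+\sqrt j\,X)\sigma}{2\sqrt N}+\sqrt\lambda\,x\cdot\sigma ,
$$
and the slow variables obey
$$
d\omega=\big(-\omega+n\langle\phi(\sigma)\rangle\big)dt+\sqrt2\,dW,\qquad \phi(v)=\big(\sqrt{j/N}\,vv^T,\ \sqrt\lambda\,v\big). \tag{1}
$$
For $X$ this is the Ising version of equation (1) of [3], with $b=\beta^2\tilde B$, $j=\beta^2\tilde J$ and time unit $1/\mu$. We have added the slow fields $x$ to break the spin-flip symmetry. Throughout, $0<n<1$, $j>0$, $\lambda>0$, $b\ge0$ and $a=b+j$. We put $\xi_1(r)=\lambda r+jr^2/2$, so that $\phi(u)\cdot\phi(v)=N\xi_1(u\cdot v/N)$.

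Given $B$, the process is reversible for the Gaussian measure weighted by $Z^n$, and we start it from that measure. We write $\sigma(t)$ for independent Gibbs samples along the path, and $R(t)$ for the overlap of two samples taken at times $0$ and $t$.

Let $\mathbb E$ be the Gaussian average over $(B,\omega)$. By [7, Theorem 2.1],
$$
\lim_{N\to\infty}\frac{\log\mathbb EZ^n}{nN}=f_*:=\min_\zeta\Big\{\Phi(0,0)-\frac a2\int_0^1r\zeta(r)\,dr\Big\}. \tag{2}
$$
The minimum is over distribution functions $\zeta\ge n$ on $[0,1]$, and is attained at a unique $\zeta$. Here
$$
\partial_\tau\Phi=-\tfrac12(\Phi''+\gamma\Phi'^2),\qquad \Phi(\lambda+a,y)=\log2\cosh y,
$$
with $\gamma=n$ on $[0,\lambda)$ and $\gamma(\lambda+ar)=\zeta(r)$. From now on $\zeta$ is the minimizer. We call the probability measure with distribution function $(\zeta-n)/(1-n)$ the Parisi measure. Replica symmetry (of the Greek replicas of [3]) is broken if this measure is not a point mass.

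Let $M(\tau)=E\,\Phi'(\tau,y_\tau)^2$, where $dy=\gamma\Phi'd\tau+dW$ and $y_0=0$. Let $q$ be the smallest point of the support of the Parisi measure, and put
$$
\tau_*=\lambda+aq,\qquad \Psi=\Phi(\tau_*,\cdot),\qquad \Lambda=a\dot M(\tau_*),\qquad \chi=\int_0^1\zeta(r)\,dr .
$$
The number $1-\Lambda$ is the Greek replicon at $q$.

The dynamical equation is a fixed-point equation for a correlation function. Take $C(t)=\langle m,e^{-tA}m\rangle$, where $A\ge0$ is self-adjoint on a real separable Hilbert space $\mathcal H$ and $\|m\|^2=q$. Let $\mathcal E$ be the quadratic form of $A$. Set
$$
\mathcal K=\mathbb R\oplus\mathcal H\oplus\mathcal H,\qquad w=(\sqrt\lambda,\sqrt b\,m,\sqrt j\,m),\qquad \mathbb A=1\oplus A\oplus(1+A),
$$
and let $\mathsf Q$ be the form of $\mathbb A$. Then
$$
K(t):=\langle w,e^{-t\mathbb A}w\rangle=\lambda e^{-t}+(b+je^{-t})\,C(t). \tag{3}
$$
Let $Y$ be the standard Gaussian process indexed by $\mathcal K$. Put $h=Y(w)$, and weight the law of $Y$ by $e^{n\Psi(h)}$ to obtain a probability $\mu$. On $L^2(\mu)$ define the Dirichlet form
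$$
\mathcal T\mathcal E(f)=E_\mu\,\mathsf Q(\nabla f), \tag{4}
$$
by closure from the smooth cylinder functions whose directions lie in a core of $\mathsf Q$. Its Markov semigroup defines a stationary process $h(t)$, and we put $\mathcal TC(t)=E\,\Psi'(h(0))\Psi'(h(t))$. The cyclic subspace of $w$ reduces $\mathbb A$, so the law of the process $h$ depends only on $C$.

If $K$ is a finite sum of decaying exponentials, (4) describes a finite-dimensional Langevin equation. Integrating it gives
$$
h(t)=\eta(t)-n\int_{-\infty}^t\dot K(t-s)\,\Psi'(h(s))\,ds, \tag{5}
$$
where $\eta$ is centred Gaussian with covariance $K(|t-s|)$. For general $K$, (4) is the meaning that we give to (5).

**Theorem.** *Let $0<n<1$, $j>0$, $\lambda>0$, $b\ge0$ and $b\chi^2<1$. The iterates of $\mathcal T$, started from the constant function $q$, converge pointwise to a solution of $C=\mathcal TC$. Let $h$ be the corresponding process.*

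*(i) For all $t_1<\dots<t_r$,*
$$
\lim_{N\to\infty}E\,\sigma_1(t_1)\cdots\sigma_1(t_r)=E\,\Psi'(h(t_1))\cdots\Psi'(h(t_r)).
$$
*In particular $ER(t)\to C(t)$ for every $t>0$.*

*(ii) $C(0+)=q$, whereas $ER(0)$ tends to the mean of the Parisi measure.*

*(iii) The relaxation time satisfies $\dfrac{\lambda\chi^2}{1-b\chi^2}\le\displaystyle\int_0^\infty C(t)\,dt<\infty$.*

*(iv) One always has $\Lambda\le1$. If $\Lambda<1$, then*
$$
q-C(t)\sim\frac{\Lambda(\lambda+jq)}{a(1-\Lambda)}\,t\qquad(t\to0).
$$
*If $\Lambda=1$, then $c_1\sqrt t\le q-C(t)\le c_2\sqrt t$ on $[0,1]$, with positive constants. Whenever replica symmetry is broken, $\Lambda=1$.*

The proof constructs a family of observables whose statics can be computed (Lemmas 1 and 2). It then shows that the part of the force which they miss averages out instantaneously (Lemma 3). This traps the true Dirichlet form between two fixed points of $\mathcal T$ (Lemmas 4 and 5), and these give the same correlation function (Lemma 6).

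---

We begin with the statics. Itô's formula gives
$$
\dot M=E\Phi''^2,\qquad \ddot M=E(\Phi'''^2-2\gamma\Phi''^3),\qquad \tfrac{d}{d\tau}E\Phi''=-\gamma\dot M .
$$
Put $g(\tau)=\lambda+aM(\tau)-\tau$. Varying the Parisi measure in (2), as in [14, Lemma 2.2], shows that its support lies in $(0,1)$ and that
$$
g(\lambda+ar)=0,\qquad \dot g(\lambda+ar)\le0\qquad\text{for $r$ in the support}. \tag{6}
$$
Hence $M(\tau_*)=q$ and $\Lambda\le1$. Integrating the identity for $E\Phi''$ gives $\chi=\Phi''(0,0)=E_\mu(\Psi''+n\Psi'^2)$.

**Lemma 1.** *On $[0,\tau_*]$ we have $g(\tau)\ge c_1(\tau_*-\tau)^2$ for some $c_1>0$, and $M(\tau)\le\max(\chi^2,1/a)\,\tau$. If $\Lambda=1$, then $\ddot M(\tau_*-)>0$. If replica symmetry is broken, then $\Lambda=1$.*

*Proof.* We show that $\ddot M$ can only cross zero upwards on an interval where $\gamma$ is constant. This is the mechanism of Lopatto [13], and we give the calculation in the form needed here. Put
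$$
u=\Phi',\quad c=\Phi''>0,\quad z=-c'/2c,\quad J=z'-\gamma c,\quad P=zJ-J' .
$$
All derivatives of $\log c$ are bounded [14, Lemma 3.1]. Where $\gamma$ is constant, the operator $\mathcal D=-\partial_\tau-\frac12\partial_y^2+(2z-\gamma u)\partial_y$ satisfies
$$
\mathcal DJ=-(2J+\gamma c)J,\qquad \mathcal DP=-(5J+\gamma c)P+3zJ^2 .
$$
At the final time $J=(1-\gamma)c$ and $P=3zJ$. Lowering $\gamma$ by $\epsilon$ adds $\epsilon c$ to $J$ and $3\epsilon zc$ to $P$. The maximum principle and approximation of $\gamma$ by step functions therefore give $J,z,P\ge0$ for $y\ge0$.

Consider either $(0,\tau_*]$ or, if $q$ is isolated in the support, the gap which follows it. Write the density of $y_\tau$ as $e^{\gamma\Phi-V}$, so that $e^{-V}$ solves the heat equation. Then $V''>0$, and $V'''\le0$ for $y\ge0$. On the first interval this holds because $V$ is quadratic. On the second, $V$ starts from a quadratic plus $(\gamma-n)\Psi$. Its convexity persists by Prékopa's theorem, and the sign of $V'''$ persists by the maximum principle for $\partial_\tau V'''=\frac12V^{(5)}-V'V^{(4)}-3V''V'''$.

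Put $\varrho=c^2e^{\gamma\Phi-V}$, $k=2z^2-\gamma c$ and $W=V'-\gamma u+z$. Then $\ddot M=4\int_0^\infty k\varrho$. Along $\partial_\tau+(\gamma u-z)\partial_y$, the derivatives of $u,c,z$ are $0$, $Jc$ and $zJ-J'/2$. This gives
$$
\dddot M=4\int_0^\infty(2zP+kG)\varrho,\qquad G=2J+\tfrac12(W^2-z^2-\gamma c-V'').
$$
Suppose that $\ddot M=0$, and let $S(y)=\int_y^\infty k\varrho$. Since $k$ is strictly increasing, $S>0$ on $(0,\infty)$. An integration by parts yields
$$
\dddot M=4\int_0^\infty\Big[2P(z\varrho-S)+\big(zJ+WW'-\tfrac12V'''\big)S\Big].
$$
Here $W(0)=0$ and $W'=V''+J>0$. The function $z\varrho-S$ vanishes at $0$ and at $\infty$. Its derivative is $(J-z^2-zW)\varrho$, where the first factor is decreasing. So $z\varrho\ge S$, and $\dddot M>0$.

On each of the two intervals, $g$ is therefore strictly concave and then strictly convex, with either part possibly empty. On the first interval $g(0)>0$, $g(\tau_*)=0$ and $\dot g(\tau_*)\le0$. This forces $g>0$ before $\tau_*$. It also forces $\ddot g(\tau_*-)>0$ if $\dot g(\tau_*)=0$. The lower bound on $g$ follows. Moreover $\dot M$ is largest at an endpoint, which gives the bound on $M$.

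On a gap after $q$, this shape is incompatible with (6) at both ends. So if the support is not $\{q\}$, it accumulates at $q$, and (6) gives $\dot g(\tau_*)=0$. ∎

We shall use Guerra's bound [12] for fractional moments and coupled copies. Consider a set of configurations of one copy, or of two copies with a fixed mutual overlap. Let a Gaussian Hamiltonian on this set have covariance $N\Xi(R)+O(\eta N)$, with $\Xi$ a convex function of the overlap matrix, and add fixed fields $y_i$. Take a path $Q(r)$ ending at the self-overlap, along which $\nabla\Xi(Q)$ and $\theta=Q\cdot\nabla\Xi(Q)-\Xi(Q)$ are non-negative and increasing. Take also increasing exponents $\alpha(r)\in[\alpha_0,1]$. Then the partition function obeys
$$
\frac{\log\mathbb EZ^{\alpha_0}}{\alpha_0N}\le\frac1N\sum_i\Phi_Q(y_i)-\frac12\int\alpha\,d\theta+O(\eta). \tag{7}
$$
Here $\Phi_Q$ is the result of the Parisi recursion with increments $d\nabla\Xi(Q)$ and exponents $\alpha$. The initial values of $\nabla\Xi$ and $\theta$ count as increments with exponent $\alpha_0$.

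Let $\pi$ be the Gaussian law of $(B,\omega)$ weighted by $Z^n$. Call a law $\nu$ *admissible* if it has the same conditional law of $\omega$ given $B$, and relative entropy $o(N)$ with respect to $\pi$. Events which are exponentially unlikely under $\pi$ have vanishing $\nu$-probability. We first prove the theorem for admissible laws. At the end we show that the quenched law is admissible.

---

We next build a single-site space which reproduces itself under the construction of $\mu$. Start from $\mathcal H_0=\{0\}$ and $m_0=0$. Given $(\mathcal H_k,m_k)$, form $\mathcal K_k$ and $w_k$ as before. Put $\tau_k=\|w_k\|^2$, and weight $Y$ by $e^{n\Phi(\tau_k,Y(w_k))}$. Let $\mathcal H_{k+1}$ be the resulting $L^2$ space, and let $m_{k+1}=\Phi'(\tau_k,Y(w_k))$.

Both $e^{n\Phi}$ and $\Phi'e^{n\Phi}$ solve the backward heat equation on $[0,\tau_*]$. By induction the spaces are therefore nested, $m_k$ is the projection of $m_{k+1}$, and $\tau_{k+1}=\tau_k+g(\tau_k)$. Lemma 1 gives $0\le\tau_*-\tau_k=O(1/k)$. In the completed union we have
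$$
\mathcal H=L^2(\mu),\qquad m=\Psi'(h),\qquad \|m-m_k\|^2=O(1/k). \tag{8}
$$
From now on, $\mathcal T$ acts on closed forms on this space. The three summands of $\mathcal K$ correspond to $x$, $B$ and $X$. We write $[u]_p$ for $u$ placed in the summand $p$, and $\nabla_p$ for that component of the gradient.

Let $\mathcal A$ consist of the functions $u=F(Y(e_1),\dots,Y(e_r))$ built in finitely many steps, where $F$ and all its derivatives are bounded. Each $e_\alpha$ is either the unit vector for $x$, or $[u_\alpha]_p$ with $u_\alpha$ built earlier. The space $\mathcal A$ contains every $m_k$, and it is dense in $\mathcal H$.

To each such expression corresponds a vector $\hat u\in\mathbb R^N$. We apply $F$ coordinatewise to the vectors $\hat Y(e_\alpha)$, which are $x$ or are given by
$$
\hat Y([u]_p)=\frac{G_p\hat u}{\sqrt N}-\sum_{\alpha\text{ in summand }p}E[\partial_\alpha F]\,\hat u_\alpha,\qquad G_B=B,\quad G_X=X .
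$$

We also need two independent standard Gaussian copies $\tilde\omega=(\tilde X,\tilde x)$ and $\tilde\omega'$, which do not enter the Hamiltonian. Give them further summands, in which $w$ has component zero. The same construction then yields larger spaces $\hat{\mathcal H}\supset\mathcal H$ and $\hat{\mathcal K}\supset\mathcal K$.

We set all vectors to zero unless every operator norm $|G_p|$, and the length of every field vector, is at most $L\sqrt N$. For large $L$ this discards an exponentially unlikely event, by the Cauchy–Schwarz inequality. On the remaining set each $\hat u$ is Lipschitz in $\omega$, uniformly in $N$, even for the norm $|X|_{\rm op}+|x|$.

**Lemma 2.** *Fix finitely many fields in the enlarged construction. The empirical law of $(\hat Y(e_1)_i,\dots,\hat Y(e_r)_i,\sigma_i)$ converges, in quadratic Wasserstein distance, to the law of $(Y(e_1),\dots,Y(e_r),\sigma)$, where the spin $\sigma$ has mean $m$ given $Y$. Deviations are exponentially unlikely under $\pi$ and the Gibbs measure.*

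*Proof.* We combine Gaussian conditioning [15] with (7), by induction on the number of matrix-vector products. Let $\beta_p\in\{\sqrt b,\sqrt j,0\}$ be the strength of $G_p$. By linearity we may assume that the functions $u_1,u_2,\dots$ to which $G_p$ is applied are orthonormal. We suppress the index $p$.

Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of the $\hat u_l$, and let $P_l$ project off $v_1,\dots,v_l$. With an auxiliary GOE matrix $\Gamma$ of fixed size, set
$$
z_l=P_lGv_l+\sum_{k<l}\Gamma_{kl}v_k+\tfrac12(v_l\cdot Gv_l+\Gamma_{ll})v_l .
$$
Under the Gaussian law, the $z_l$ and the field vectors are independent standard Gaussian vectors. We denote their collection by $z$. With $P$ the last projection,
$$
G=\sum_l(z_lv_l^T+v_lz_l^T)-\sum_{k,l}\Gamma_{kl}v_kv_l^T+PGP, \tag{9}
$$
and $PGP$ is conditionally a projected GOE matrix. For $c_l=v_l\cdot\sigma/\sqrt N$ this reads
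$$
\frac{\sigma\cdot G\sigma}{2\sqrt N}+\frac{\sqrt N}2\,c\cdot\Gamma c=\sum_lc_l\,z_l\cdot\sigma+\frac{\sigma\cdot PGP\sigma}{2\sqrt N}.
$$

Put $c_l^*=\langle u_l,m\rangle$. We weight $\Gamma$ by $\exp(n\beta\sqrt N\,c^*\cdot\Gamma c^*/2)$. It remains independent of $(B,\omega,\sigma)$, and $\Gamma/\sqrt N\to n\beta c^*c^{*T}$.

Every $\hat u_l$, including the newest, is a function of earlier fields. The induction hypothesis thus lets us restrict to $|c-c^*|\le\eta$. We may also restrict to $|z|^2+|\Gamma|^2\le L'N$. Replacing $c$ by $c^*$ then costs $O(\eta N)$.

Add $t\sum_i\psi(z_i,\sigma_i)$ to the Hamiltonian, where $\psi$ is continuous and of at most quadratic growth. Apply (7) to the terms $PGP$, with
$$
\Xi(r)=\tfrac12\sum_p\beta_p^2(r-|c_p^*|^2)^2,
$$
the path $r\in[q,1]$, and the exponents $\zeta$. This is allowed because $|c_p^*|^2\le q$.

After averaging over $z$, the total field at $r=q$ has variance $\tau_*$. Its covariance with $z$ is that of $h$ with the corresponding $Y$'s. The function $\theta$ is smaller than in (2) by $\frac12\sum_p\beta_p^2|c_p^*|^4$, which exactly compensates the normalization of the weight on $\Gamma$. Hence the restricted $n$-th moment is at most
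$$
\exp nN\big[f_*+tE\psi+O(t^2)+O(\eta)\big].
$$
Any partial sum $Z'$ of $Z$ satisfies $Z^n(Z'/Z)\le Z'^n$. Chernoff's bound and (2) now give the assertion for $(z,\sigma)$.

Finally, (9) gives $Gv_l=z_l+\sum_k(z_k\cdot v_l-\Gamma_{kl})v_k$. Divided by $\sqrt N$, the coefficients tend to
$$
E\big[Y([u_k]_p)\,u_l\big]-n\beta c_k^*c_l^*=\langle u_k,E\nabla_pu_l\rangle ,
$$
by integration by parts under $\mu$. Since $E\nabla_pu_l$ is a combination of the earlier $u_k$, we obtain $\hat Y([u_l]_p)=z_l+o(\sqrt N)$. ∎

Fix an admissible $\nu$. All limits in $N$ are taken along an arbitrary free ultrafilter, on which the answers will not depend. Let $\mathcal U$ be the ultraproduct of the spaces $L^2(\nu;\mathbb R^N)$, with squared norms $E|y|^2/N$.

By Lemma 2, $u\mapsto\hat u$ embeds $\mathcal H$ isometrically in $\mathcal U$, and respects coordinatewise Lipschitz maps. The same holds for $\hat{\mathcal H}$ when $\tilde\omega,\tilde\omega'$ are adjoined. The matrix $G_p/\sqrt N$ acts there as the bounded operator
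$$
\mathbf G_pu=Y([u]_p)+E\nabla_pu. \tag{10}
$$
Let $\Pi$ be the orthogonal projection on $\mathcal H$.

The dynamics induces a semigroup $P_t$ of self-adjoint contractions on $\mathcal U$, which need not be continuous at $t=0$. Its form is
$$
\mathcal E^\infty(y)=\lim_{\delta\downarrow0}\delta^{-1}\langle y,y-P_\delta y\rangle\in[0,\infty].
$$

---

We turn to the force $D=\langle\phi(\sigma)\rangle$. Put $\rho=e^{-\delta}$ and $\epsilon=\sqrt{1-\rho^2}$. Equation (1) integrates to
$$
\omega_\delta=\rho\omega_0+\epsilon\tilde\omega+n(1-\rho)\bar D,\qquad \bar D=\int_0^\delta D_t\,\frac{e^{t-\delta}\,dt}{1-\rho}, \tag{11}
$$
where $\tilde\omega$ is standard Gaussian and independent of $(B,\omega_0)$. When replica symmetry is broken, $D$ is not close to $\phi(\hat m_k)$. Its time average nevertheless is.

**Lemma 3.** $\displaystyle\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \lim_N\ N^{-1}E\,\big|\bar D-\phi(\hat m_k(\omega_0))\big|^2=0 .$

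*Proof.* Let $Z(\omega,\omega';u)$ be the partition function of two copies constrained to overlap $u$. Put $\eta=\min(q,2\lambda/j)$, and set $\zeta=n$ on the negative axis. We first show that, for small $\delta$,
$$
\mathbb E\,Z(\omega,\rho\omega+\epsilon\tilde\omega;u)^{n/2}\le e^{-NI(u)+o(N)}\,\mathbb EZ^n, \tag{12}
$$
$$
I(u)=\frac{n\delta}4\Big[\int_0^u\zeta\xi_1'+1_{\{u\le-\eta\}}\Big]-O(\delta^2),
$$
uniformly in $u$.

For $u\ge0$, use (7) with diagonal entries $r$ and off-diagonal entries $\min(r,u)$. Take the exponent $n/2$ for the fields $x$, the exponent $\zeta/2$ for $r<u$, and $\zeta$ for $r\ge u$. Introduce a Lagrange multiplier $\ell$ for the constraint, and call the resulting bound $\mathcal G(\rho,\ell)$. Its second derivatives are uniformly bounded, being combinations of single-site averages with bounded total weight.

At $(\rho,\ell)=(1,0)$ the two copies receive the same field up to $r=u$. So $\mathcal G=2f_*$ and $\partial_\ell\mathcal G=\Delta:=M(\lambda+au)-u$. For the two-copy recursion $\tilde\Phi$, Itô's formula gives $\frac d{d\tau}E\partial_1\partial_2\tilde\Phi=-\frac12\gamma\dot M$ before $r=u$, with final value zero. By (6), for $r<u$,
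$$
E\big[\partial_1\partial_2\tilde\Phi+\tfrac12\zeta\,\partial_1\tilde\Phi\,\partial_2\tilde\Phi\big]=\tfrac12\Big(r\zeta(r)+\int_r^u\zeta\Big)+O(|\Delta|).
$$
Integrate this against $\lambda\delta_0+j\,dr$, and subtract the $\rho$-derivative $\frac j2\int_0^ur\zeta$ of the $\theta$-term. This gives $\partial_\rho\mathcal G=\frac12\int_0^u\zeta\xi_1'+O(|\Delta|)$. Optimizing over $\ell$ gains a constant times $\Delta^2$, which absorbs the error $\delta|\Delta|$ at a price $O(\delta^2)$. This proves (12) for $u\ge0$.

For $-\eta<u<0$ we have $\xi_1(u)\le0$, and (12) follows from the Cauchy–Schwarz inequality. For $u\le-\eta$, use the off-diagonal path $-\min(r,|u|)$. At $\rho=1$, Cauchy–Schwarz bounds each step of the recursion by the sum of the one-copy steps. Up to $r=\eta$ the copies receive the fields $y+z$ and $y-z$, with $y,z$ independent non-degenerate Gaussians. There the inequality is strict. So $\mathcal G(1,0)$ lies below $2f_*$ by a constant independent of $u$, and (12) follows.

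Now let $c(t)=\lim_NE\xi_1(R(t))=\lim_NN^{-1}E\,D_0\cdot D_t$. By reversibility $c$ is non-increasing. Put $D^*=(P_\delta D)(\omega_0)$. As $\delta\to0$, the normalized scalar products of $\bar D$ and $D^*$ all tend to $c(0+)$. Hence $\lim_NN^{-1}E|\bar D-D^*|^2\to0$.

Define $\omega^*$ by replacing $\bar D$ with $D^*$ in (11). Given $(B,\omega_0)$, this is a shift of the Gaussian vector $\rho\omega_0+\epsilon\tilde\omega$. Its likelihood ratio $\mathcal L$, evaluated at $\omega^*$, satisfies
$$
\log\mathcal L=\tfrac14n^2\delta|D^*|^2+O(\delta^2N)+o(N)
$$
in probability. By (12), the $\pi$-expectation of $Z(\omega_0,\omega^*;u)^{n/2}Z(\omega_0)^{-n}\mathcal L^{-1}$ is at most $e^{-NI(u)+o(N)}$. Markov's inequality and admissibility therefore give, simultaneously for all $N+1$ values of $u$,
$$
NI(u)\le\log\mathcal L+n\log Z(\omega_0)-\tfrac n2\log Z(\omega_0,\omega^*;u)+o(N).
$$

Take $u=R(\delta)$. With high probability, $Z(\omega_0,\omega_\delta;u)\ge e^{-o(N)}Z(\omega_0)Z(\omega_\delta)$. Reversibility and $|D|^2=O(N)$ give $\log Z(\omega_\delta)-\log Z(\omega_0)=O(\sqrt N)$. Replacing $\omega_\delta$ by $\omega^*$ changes the constrained free energy by $O(\delta\sqrt N\,|\bar D-D^*|)$.

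Divide by $n\delta N/4$ and take expectations. Since $\lim_NN^{-1}E|D^*|^2=c(2\delta)\le c(\delta)$, we find
$$
\lim_{\delta\to0}\lim_N\ E\Big[\int_0^{R(\delta)}(\zeta-n)\,\xi_1'+1_{\{R(\delta)\le-\eta\}}\Big]=0 .
$$
As $\zeta>n$ on $(q,1]$, it follows that $c(0+)\le\xi_1(q)$.

By Lemma 2, both $D\cdot\phi(\hat m_k)/N$ and $|\phi(\hat m_k)|^2/N$ tend to $\xi_1(\|m_k\|^2)$. For fixed $k$, the vector $\hat m_k$ moves by $O(\sqrt{\delta N})$ in time $\delta$. Expanding the square, the mean square in the lemma tends, as $\delta\to0$, to
$$
c(0+)-\xi_1(\|m_k\|^2)\le\xi_1(q)-\xi_1(\|m_k\|^2).
$$
The right side tends to zero with $k$, and the $m_k$ form a Cauchy sequence. ∎

---

Before comparing Dirichlet forms, we collect three properties of $\mathcal T$. The adjoint of the derivative in the direction $d\in\mathcal K$ is
$$
\partial_d^*\psi=\big(Y(d)-n\langle w,d\rangle\Psi'(h)\big)\psi-\partial_d\psi .
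$$
Computing the commutator of $\partial_d$ and $\partial_d^*$ gives
$$
\|\partial_d^*\psi\|^2=E\big[(\|d\|^2-n\Psi''\langle w,d\rangle^2)\psi^2+(\partial_d\psi)^2\big]. \tag{13}
$$
To an input $(\mathcal H,m,\mathcal E)$ we associate
$$
\kappa(s)=\inf_f\big\{\|m-f\|^2+\mathcal E(f)/s\big\}=\langle m,A(s+A)^{-1}m\rangle .
$$

**Lemma 4.** *Let $\mathcal E'=\mathcal T\mathcal E$, for any input.*

*(a) For $L>0$ put $w_L=1(\mathbb A\le L)w$ and $\tau_L=\|w_L\|^2$. Let $f_L$ be the conditional expectation of $f$ given $Y$ on the range of $1(\mathbb A\le L)$. With $c_0$ independent of $L$,*
$$
\|f-f_L\|^2\le c_0\,\mathcal E'(f)/L,\qquad \mathcal E'(f_L)^{1/2}\le(1+c_0\sqrt{\tau_L})\,\mathcal E'(f)^{1/2}.
$$
*Moreover $\mathcal TC(\infty)\le M(b\,C(\infty))$.*

*(b) Suppose that $\mathsf Q(e)=\sup_{\vartheta\in U}\{2\langle e,d(\vartheta)\rangle-\|\vartheta\|^2\}$ for all $e\in\mathcal K$, where $d$ is linear on a pre-Hilbert space $U$. Then, for all $f\in L^2(\mu)$,*
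$$
\mathcal E'(f)=\sup\Big\{2\Big\langle f,\sum_\alpha\partial^*_{d(\vartheta_\alpha)}\psi_\alpha\Big\rangle-E\Big\|\sum_\alpha\psi_\alpha\vartheta_\alpha\Big\|^2\Big\},
$$
*the supremum being over finite sums with smooth cylinder functions $\psi_\alpha$.*

*(c) If two inputs with $C(\infty)=0$ satisfy $\kappa_1\le\kappa_2$, then so do their outputs.*

*Proof.* (a) Conditionally on the low modes, the remaining law is the product of a standard Gaussian measure and a one-dimensional Gaussian with a log-Lipschitz weight. It satisfies a Poincaré inequality with a uniform constant [17], which gives the first bound.

The second follows from the first, from $\mathsf Q(w_L)\le L\tau_L$, and from
$$
\nabla f_L=1(\mathbb A\le L)\,E[\nabla f\mid\cdot]+n\,\mathrm{Cov}(f,\Psi'(h)\mid\cdot)\,w_L. \tag{14}
$$
Functions of zero energy satisfy $f=f_L$. The conditional expectation of $\Psi'(h)$ is $\Phi'(\tau_L,Y(w_L))$, with squared norm $M(\tau_L)$. Letting $L\to0$ gives the last assertion.

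(b) The supremum defines a closed form which agrees with $\mathcal E'$ on cylinder functions. We must show that its domain is not larger. The hypothesis says that $\mathsf Q(e)=\|d^*e\|^2$. By (13), a function with finite supremum therefore has weak derivatives in all directions in the range of $\mathbb A^{1/2}$, with finite energy. The proof of (a) applies to such functions.

Neither domain changes if we round the positive spectrum of $\mathbb A$ to powers of two, so we may take $\mathbb A$ diagonal. Then $f_L\to f$ with bounded energy. By (14), the conditional expectations of $f_L$ on finitely many eigen-coordinates tend to $f_L$, also with bounded energy. These lie in the domain of $\mathcal E'$, by mollification and truncation. Lower semicontinuity finishes the argument.

(c) Restrict both inputs to their cyclic subspaces, on which the operators are injective. Ameur's theorem on Hilbert couples [16] states that $\kappa_1\le\kappa_2$ implies the existence of a linear map $T$ with
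$$
Tm_2=m_1,\qquad \|Tu\|\le\|u\|,\qquad \mathcal E_1(Tu)\le\mathcal E_2(u).
$$
The isometry $u\mapsto(Tu,(1-T^*T)^{1/2}u)$ sends $m_2$ to $(m_1,0)$, since both have norm $\sqrt q$. On its range the form $\mathcal E_1\oplus0$ is at most $\mathcal E_2$, and this form has the same correlation function as $\mathcal E_1$. So every cylinder test function for the second output gives one for the first, with the same distance and no larger energy. ∎

Define subspaces of $\hat{\mathcal H}$ and $\hat{\mathcal K}$ by $V_0=\{0\}$ and
$$
U_\ell=\big\{r\tilde x+[u]_{\tilde X}+[v]_B+[v']_X:\ r\in\mathbb R,\ u\in\mathcal A,\ v,v'\in V_\ell\big\},
$$
$$
V_{\ell+1}=\mathrm{span}\{\psi\,Y(\vartheta):\ \psi\in\mathcal A,\ \vartheta\in U_\ell\}.
$$
Here $\tilde x$ denotes the unit vector of the corresponding summand. Let $V=\bigcup V_\ell$. By induction $V_\ell\perp\mathcal H$ and $U_\ell\perp\mathcal K$. Thus the $Y(\vartheta)$ are centred Gaussians, independent of $Y|_{\mathcal K}$, and (10) gives
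$$
\mathbf G_p\big(\psi Y(\vartheta)\big)=Y\big([\psi Y(\vartheta)]_p\big)+E[\psi]\,\vartheta_p. \tag{15}
$$

For $u=F(Y(e_1),\dots,Y(e_r))\in\mathcal A$ define the tangent $\dot u=\sum_\alpha\partial_\alpha F\,Y(\dot e_\alpha)\in V$. The tangents of the directions $x$, $[u]_B$ and $[u]_X$ are $\tilde x$, $[\dot u]_B$ and $[\dot u]_X+[u]_{\tilde X}$.

The relation $\langle\mathrm{div}\,v,u\rangle=\langle v,\dot u\rangle$ defines $\mathrm{div}:V\to\mathcal H$. Indeed, recursively, $\mathrm{div}(\psi Y(\vartheta))=\partial^*_{d(\vartheta)}\psi$, where $d(\vartheta)=(r,\ \mathrm{div}\,v,\ u+\mathrm{div}\,v')$. Put
$$
\mathcal E_\ell(f)=\sup_{v\in V_\ell}\{2\langle f,\mathrm{div}\,v\rangle-\|v\|^2\},\qquad \mathcal E^+=\sup_\ell\mathcal E_\ell .
$$
On $\mathcal A$ we have $\mathcal E^+(u)=\|\dot u\|^2$. Let $\mathcal E^-$ be the closure of this restriction.

By (13), Lemma 4(b) remains true with $\psi_\alpha\in\mathcal A$. It gives the first two of the following relations, and the definition of $\dot u$ gives the third:
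$$
\mathcal E_{\ell+1}=\mathcal T\mathcal E_\ell,\qquad \mathcal E^+=\mathcal T\mathcal E^+,\qquad \mathcal E^-=\mathcal T\mathcal E^- . \tag{16}
$$
Since $\mathcal E_0=0$, the iterates in the theorem converge to the correlation function of $\mathcal E^+$, by monotone convergence of forms.

**Lemma 5.** *We have $\mathcal E^\infty\le\mathcal E^-$ on $\mathcal H$, and $\mathcal E^\infty(y)\ge\mathcal E^+(\Pi y)$ for every $y\in\mathcal U$.*

*Proof.* A *program* is a vector obtained from $(B,\omega_0,\omega_\delta)$ by finitely many matrix-vector products, linear combinations and smooth coordinatewise maps with bounded derivatives. In each product we require the vector to have bounded entries. A program is Lipschitz in $\omega_\delta$, uniformly in $N$ and $\delta$.

By Lemma 3 we may replace $\omega_\delta$ by $\rho\omega_0+\epsilon\tilde\omega+n(1-\rho)\phi(\hat m_k)$, with $k=k(\delta)$ large. In a bounded program this causes an error $o(\delta)$ in normalized $L^2$ norm. After the replacement, the program has a value in $\hat{\mathcal H}$. In computing it, $X_\delta/\sqrt N$ acts as $\mathbf G_X+\epsilon\mathbf G_{\tilde X}+O(\delta)$.

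Taylor's formula and (15) show, by induction, that $\hat u(\omega_\delta)$ has value $u+\epsilon\dot u+O(\delta)$. The remainders are $O(\delta)$ in $L^2$ because the tangents of the fields are Gaussian. Since $\epsilon^2\sim2\delta$, we get $\mathcal E^\infty(u)=\|\dot u\|^2$. The first assertion follows by lower semicontinuity.

For every $v\in V$ there is a bounded program $F_v$ which is antisymmetric under $\omega_0\leftrightarrow\omega_\delta$ and has value $\epsilon v+O(\delta)$. We construct it by induction on $\ell$. Let a bar denote the average of the values at the two times. The antisymmetric programs
$$
x_\delta-x_0,\qquad \frac{(X_\delta-X_0)\bar u}{\sqrt N},\qquad \frac{\bar G_pF_v}{\sqrt N}-F_{E\nabla_pv}\quad(p=B,X)
$$
have values $\epsilon Y(\vartheta)+O(\delta)$, for $\vartheta=\tilde x$, $[u]_{\tilde X}$ and $[v]_p$ respectively. By (15), $E\nabla_pv\in V_{\ell-1}$ when $v\in V_\ell$. Applying $\tanh$ and multiplying by $\bar\psi$ produces the elements of $V_{\ell+1}$.

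Next, the conditional expectation given $(B,\omega_0)$ of a program with value $F^\delta\in\hat{\mathcal H}$ equals $\Pi F^\delta$. To see this, run the program once with $\tilde\omega$ and once with $\tilde\omega'$. By induction on the depth, the directions used in the two runs have mutually orthogonal components in $\hat{\mathcal K}\ominus\mathcal K$. The two values are therefore conditionally independent given $Y|_{\mathcal K}$, and their scalar product is $\|\Pi F^\delta\|^2$. This scalar product is also the squared norm of the conditional expectation, whose projection on $\mathcal H$ is $\Pi F^\delta$. The claim follows.

Since $\Pi v=0$, we have $\Pi F_v^\delta=O(\delta)$. Reversibility and antisymmetry give, for every $y\in\mathcal U$,
$$
2\langle\Pi y,\Pi F_v^\delta\rangle=-\lim_NN^{-1}E\,\big(y(\omega_\delta)-y(\omega_0)\big)\cdot F_v+o(\delta).
$$
Taking $y\in\mathcal A$ shows that $\Pi F_v^\delta/\delta$ converges weakly to $-\mathrm{div}\,v$. For general $y$, the right side is bounded in absolute value by $(2\delta\,\mathcal E^\infty(y))^{1/2}\epsilon\|v\|+o(\delta)$. Hence $|\langle\Pi y,\mathrm{div}\,v\rangle|\le\mathcal E^\infty(y)^{1/2}\|v\|$, which is the second assertion. ∎

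Write $\kappa^\pm$ for the functions associated with $\mathcal E^\pm$. Clearly $\kappa^+\le\kappa^-$. The reverse inequality is delicate when $\Lambda=1$, because the recursion (16) is then marginal at short times.

**Lemma 6.** *If $b\chi^2<1$, then $\kappa^+=\kappa^-$, and the common correlation function satisfies (iii) and (iv).*

*Proof. Long times.* Consider any fixed point $\mathcal E=\mathcal T\mathcal E$. Lemmas 1 and 4(a) give $C(\infty)\le b\max(\chi^2,1/a)\,C(\infty)$, so $C(\infty)=0$. Hence $\tau_L\to0$ as $L\to0$. Put
$$
T_m=\langle m,(s+A)^{-1}m\rangle,\qquad T_w=\langle w,(s+\mathbb A)^{-1}w\rangle\le bT_m+\lambda+jq .
$$

We work for a moment in the marginal law of the modes below $L$, with $\tau=\tau_L$. If $\tau=0$, then $m_L=0$ and Lemma 4(a) already bounds $T_m$. Otherwise let $p$ be the density of $Y(w_L)$. The function
$$
\psi(y)=\frac1{\tau p(y)}\int_y^\infty\Phi'(\tau,\cdot)\,p
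$$
solves $\partial^*_{w_L}\psi=m_L$. Since $\Phi''\le1$, identity (13) gives, for small $\tau$,
$$
\alpha^2:=E(\psi^2+\tau\psi'^2)\le\frac{M(\tau)}{\tau(1-n\tau)}\ \longrightarrow\ \chi^2\qquad(\tau\to0).
$$
It also gives $\|\partial_d^*\psi\|\le\alpha\|d\|$.

Write $w_L=sv+\mathbb Av$. Then
$$
\langle m_L,f_L\rangle=s\langle\partial_v^*\psi,f_L\rangle+E\,\psi\langle\mathbb Av,\nabla f_L\rangle\le\alpha\,T_w^{1/2}\big(s\|f\|^2+\mathcal E(f_L)\big)^{1/2}.
$$
Together with Lemma 4(a), this yields
$$
T_m^{1/2}\le\alpha(1+c_0\sqrt{\tau_L})\,T_w^{1/2}+(c_0/L)^{1/2}.
$$
Since $b\chi^2<1$, a small fixed $L$ makes $T_m$ bounded as $s\to0$. Thus $\int C<\infty$, and $q-\kappa(s)=sT_m=O(s)$.

For the lower bound, use the test functions $Y(e)$, for which $\langle m,Y(e)\rangle=\chi\langle w,e\rangle$. They give $\int C\ge\chi^2\int K\ge\chi^2(\lambda+b\int C)$. This proves (iii) for every fixed point.

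*Short times.* By (16),
$$
\mathcal E^-(m_{k+1})=\dot M(\tau_k)\big(\lambda+j\|m_k\|^2+a\,\mathcal E^-(m_k)\big).
$$
If $\Lambda<1$, these energies are bounded. Then $\mathcal E^-(m)$ is finite and solves the same equation, so
$$
\mathcal E^-(m)=\frac{\Lambda(\lambda+jq)}{a(1-\Lambda)} .
$$
In this case $\kappa^-(s)=O(1/s)$. Also $\kappa^+(s)\ge{\rm const}/s$ for large $s$, because $C$ is not constant.

If $\Lambda=1$, Lemma 1 gives $a\dot M(\tau_k)\le1$ for large $k$. So $\mathcal E^-(m_k)=O(k)$. Using (8) with $k$ of order $\sqrt s$, we get $\kappa^-(s)=O(s^{-1/2})$.

For a matching bound on $\kappa^+$, work with the operator $\mathbb A$ of $\mathcal E^+$. Put $e=\mathbb A(s+\mathbb A)^{-1}w$, $\kappa_w=\langle w,e\rangle$ and $y=\partial_e^*\Psi''(h)$. For every $f$,
$$
\|m-f\|^2\ge2\langle m-f,y\rangle-\|y\|^2,\qquad \mathcal E^+(f)/s\ge2\langle f,y\rangle-\frac sa\langle e,\mathbb A^{-1}e\rangle ,
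$$
where we used $E\Psi''^2=1/a$. We also have
$$
\langle m,y\rangle=\frac{\kappa_w}a,\qquad \|y\|^2\le\frac{\|e\|^2}a+O(\kappa_w^2),\qquad \|e\|^2+s\langle e,\mathbb A^{-1}e\rangle=\kappa_w ,
$$
the middle relation coming from (13). Adding the two inequalities gives $a\kappa^+\ge\kappa_w-O(\kappa_w^2)$.

On the other hand, the definition of $\mathbb A$ gives
$$
a\kappa^++\frac\lambda{1+s}\le\kappa_w\le a\kappa^++O(1/s).
$$
Hence $\kappa_w^2\ge{\rm const}/s$, and so $\kappa^+(s)\ge{\rm const}\cdot s^{-1/2}$ for large $s$.

*Equality.* In both cases $\kappa^+$ and $\kappa^-$ have the same power decay as $s\to\infty$. Both $q-\kappa^+$ and $q-\kappa^-$ are of order $s$ as $s\to0$. Therefore $\kappa^-(s)\le\kappa^+(s/\theta)$ for all $s$, if the constant $\theta>1$ is large enough.

The right side is the function associated with $\theta\mathcal E^+$. By Lemma 4(a), the property $C(\infty)=0$ is preserved by $\mathcal T$. Lemma 4(c) and (16) thus show that $\kappa^-$ is at most the function associated with $\mathcal T^\ell(\theta\mathcal E^+)$, for every $\ell$.

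The map (4) is affine and monotone. By induction, on the domain of $\mathcal E^+$,
$$
\mathcal T^\ell(\theta\mathcal E^+)=\theta\mathcal E^+-(\theta-1)\mathcal E_\ell .
$$
This converges pointwise to $\mathcal E^+$, so $\kappa^-\le\kappa^+$.

Finally, $q-C(1/s)$ and $\kappa(s)$ agree up to constant factors, by the spectral theorem. Also $-\dot C(0+)=\mathcal E^-(m)$. With Lemma 1, this gives (iv). ∎

*Proof of the theorem.* The infima defining $\kappa^\pm(s)$ agree, and $\mathcal E^+\le\mathcal E^-$. So their minimizers agree, which means that the two resolvents agree on $m$. Consequently the two operators $\mathbb A^\pm$ coincide on the cyclic subspace of $w$.

By (16), the two semigroups then coincide on the space $\mathcal H_w$ of functions of the fields in this subspace. This space is invariant under them, and under multiplication by $m$. For $F\in\mathcal H_w$, Lemma 5 shows that $\|F-y\|^2+\mathcal E^\infty(y)/s$ has the same minimizer over $\mathcal U$. Hence $P_t$ agrees with the single-site semigroup on $\mathcal H_w$.

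It remains to insert the spins. Let $S$ be coordinatewise multiplication by $\langle\sigma\rangle$, and let $\bar P_\delta$ be the average of $P_t$ with the weights in (11). For $F\in\mathcal A$, the field component of Lemma 3 and the continuity in time of $\hat F$ give $\bar P_\delta SF\to mF$. For fixed $t>0$ we have $\|P_t(1-\bar P_\delta)\|\le\delta/t$. So $P_tSF=P_t(mF)$, and by density this holds for all $F\in\mathcal H$.

The sites are exchangeable. The limit in (i) is therefore $\langle1,SP_{t_2-t_1}S\cdots P_{t_r-t_{r-1}}S1\rangle$. We may insert a further $P_t$ on the left, since $P_t1=1$. Replacing each $S$ by $m$, from right to left, proves (i).

For (ii), integration by parts in $x$ gives
$$
N^{-1}E\langle x\cdot\sigma\rangle=\sqrt\lambda\,\big(1-(1-n)ER(0)\big).
$$
By Lemma 2 the left side tends to $\sqrt\lambda\,\chi$. The number $(1-\chi)/(1-n)$ is the mean of the Parisi measure. Also $C(0+)=\|m\|^2=q$.

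This proves the theorem for admissible laws, and in particular for $\pi$. We now use it to show that the quenched law is admissible.

Under $\pi$, let $\omega,\omega'$ be independent given $B$, and put $F(\omega)=\hat m_k(\omega)\cdot\hat m_k(\omega')/N$. This function has a bounded extension from the good set with Lipschitz constant $O(N^{-1/2})$. By reversibility, $F-P_tF\to0$ in $L^2$ for fixed $t$. Therefore
$$
\lim_N(EF^2)^{1/2}\le C(2t)^{1/2}+\|m-m_k\| ,
$$
which is arbitrarily small for large $t$ and $k$. By stationarity and Lemma 3, $E[D\mid B]$ is approximated by $E[\phi(\hat m_k)\mid B]$, whose mean square is $NE\xi_1(F)$. Hence
$$
N^{-2}E_\pi\big|E_\pi[\langle\sigma\sigma^T\rangle\mid B]\big|^2\to0. \tag{17}
$$

Realize $\sqrt bB$ and $\sqrt bB+\sqrt jX$ as the values at times $b$ and $a$ of a matrix Brownian motion $\mathbf B_t$. Put $L_t=\mathbb E[Z^n\mid\mathbf B_t]/\mathbb EZ^n$. Girsanov's theorem gives
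$$
E_\pi\log L_b=\frac{n^2}{2N}\int_0^bE_\pi\big|E_\pi[\langle\sigma\sigma^T\rangle\mid\mathbf B_t]\big|^2dt .
$$
For each $t\le b$, (17) applies with the parameters $(t,a-t)$, which have the same $\chi$. So $E_\pi\log L_b=o(N)$.

The function $\log L_b$ of $B$ has Lipschitz constant $O(\sqrt N)$. By the Gaussian transport inequality [18], its Gaussian mean differs from its $\pi$-mean by $O\big((N\,E_\pi\log L_b)^{1/2}\big)=o(N)$. The relative entropy of the quenched law with respect to $\pi$ is $-\mathbb E\log L_b$. It is therefore $o(N)$, as required. ∎

---

We can now compare the dynamics with the phase diagram. When the Parisi measure is a point mass, $q$ is the order parameter $q_1$ of [2, 3], $\Psi$ is $\log\cosh$ up to a constant, and $\chi=1-(1-n)q_1$. The threshold $b\chi^2=1$ becomes
$$
\beta^2\tilde B\,[1-(1-n)q_1]^2=1 .
$$
This is the line at which the replica-symmetric solution with $q_0=0$ becomes unstable towards SG2. Below it, the theorem confirms the picture proposed for SG1. The overlap starts from the frozen value $q_1$, and decays to zero in a time which does not grow with $N$. The relaxation time grows at least as fast as $(1-b\chi^2)^{-1}$ when the line is approached.

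The Greek de Almeida–Thouless line, $\Lambda=1$, is visible at short times. The initial slope of $C$ diverges as the inverse of the replicon. Once replica symmetry is broken, the whole part of the Parisi hierarchy above $q$ is forgotten instantaneously, and enters the later motion only through $\Psi$. The remaining overlap decays with the exponent $1/2$, whatever the two temperatures. Formally setting $n=0$ removes the memory term from (5), and leaves the fixed-point equation of disorder chaos [11].

---

In conclusion, we have obtained the exact stationary dynamics of the Ising spin-glass with slow couplings, for $0<n<1$, $\lambda>0$ and $b\chi^2<1$, with or without replica symmetry. We have not treated XY spins, the case $n\ge1$, strictly zero field, or the phase SG2. The field is used to start the construction of the observables $\hat m_k$. The Ising spins and the condition $n<1$ are used in the static input, namely (2), (7) and Lemma 1.

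### Acknowledgments

Several of the tools are borrowed. Lemma 1 adapts the crossing argument of [13]. Lemma 2 uses the conditioning method of [15]. The two-copy bound in Lemma 3 is the one used for disorder chaos in [11]. The monotone iteration of $\mathcal T$ parallels that of mode-coupling theory [19].
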